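# Learning Unions of Rectangles by Flipping Quadrants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chen and Homer that unions of $k$ rectangles in $\{1,\ldots,n\}^2$ can be learned with $O(k^3\log n)$ equivalence and membership queries in time $O(k^5\log n)$, using unions of at most $8k^2-2$ rectangles as hypotheses. Our learner repeats a single step: it finds a unit square with an odd number of misclassified vertices, and complements its hypothesis on the quadrant that starts there. This repairs the parity of that square and changes no other. The algorithm uses $O(k^2\log n)$ queries, time $O(k^4\log n)$, and at most $4k^2$ rectangles per hypothesis.

## 1 Introduction

Unions of rectangles are the geometric counterpart of DNF formulas, and a basic test case for learning with queries. Chen and Homer [CH, Theorem 4.1] proved that in the discrete plane they are learnable within the bounds stated above. Their proof first treats "tree-shape" unions with a known trunk, using two kinds of witnesses. It then runs copies of that learner in vertical strips, and splits a strip when its content turns out not to be a tree.

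Shorter arguments followed. Goldberg, Goldman and Mathias [GGM] (see also [BGGM]) learn unions of boxes in any fixed dimension by cutting the domain along hyperplanes found by binary search. Beimel and Kushilevitz [BK] use the related device of rounding points down to the coordinates discovered so far. Specialized to the plane, this *grid argument* is the simplest earlier proof known to us. It has five steps.

1. Keep a grid, choose a representative point in each cell, and label the cell by a membership query at that point. Restore this labelling whenever the grid is refined.
2. Locate the cell of a counterexample. The counterexample and the representative have different labels, and from them one obtains a horizontal or a vertical segment whose ends have different labels.
3. Do a binary search on the segment to obtain a grid line.
4. Show that this line is new.
5. Observe that all such lines run along sides of the target rectangles, and count lines and cells.

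Markgraf, Stan and Lin [MSL] take another route, and their algorithm is the closest to ours in form. One version finds a minimal and a maximal corner of the set of misclassified points and complements the hypothesis on the box between them. Such an update can create new corners, and their analysis has to deal with repeated work.

We keep a binary search and the count in step 5, and replace steps 1, 2 and 4 by one parity identity (Lemma 3.2). There are no representatives and no queries to label cells. The hypothesis need not be correct at any particular point, even at an earlier counterexample. The search always starts from the origin, works for an arbitrary set, and treats positive and negative counterexamples alike. Every update removes exactly one corner from the set of misclassified points, so the shape of the target matters only when the cost is added up. The gain over the grid argument is in the structure of the proof. Its worst-case bound of $O(k^2+k\log n)$ queries remains better than ours.

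The ingredients are known in other settings. Our corners are the *extreme vertices* used to represent orthogonal polyhedra by Aguilera and Ayala [AA] and by Bournez, Maler and Pnueli [BMP]; see [ES] for a weighted version. The four-vertex test is the summed-area formula [Cr] taken modulo 2. Halving a block of odd parity is a standard way to locate an error [BS]. Finding one term and subtracting it is familiar from the learning of sparse polynomials (see [EKPR] for a recent instance). What we contribute is their combination into a proof of the theorem. No result of these papers is assumed below.

## 2 Preliminaries

Let $n\ge 2$ and $k\ge 1$. Write $[i,j]=\{i,\ldots,j\}$, and let $\triangle$ denote symmetric difference. Following [CH], let U-$k$-$BOX_n^2$ be the class of unions of at most $k$ rectangles $[a,b]\times[c,d]\subseteq[1,n]^2$.

The learner must identify an unknown target $C$ in this class. A *membership query* asks whether a given point is in $C$. An *equivalence query* proposes a hypothesis $H$. The answer is "yes" if $H=C$, and otherwise it is an arbitrary *counterexample* in $C\triangle H$. As in [CH], an arithmetic operation or a comparison on coordinates counts as one computation step.

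Let $E$ be any subset of $[1,n]^2$. Note that no point with a zero coordinate is in $E$. For $0\le a<b\le n$ and $0\le c<d\le n$, call the rectangle $[a,b]\times[c,d]$ *odd* if an odd number of its four vertices lie in $E$. Call $(x,y)\in[1,n]^2$ a *corner* of $E$ if the unit square $[x-1,x]\times[y-1,y]$ is odd. The following search turns any point $(x,y)\in E$ into a corner.

**Algorithm HALVE:**

```
Set R = [0,x] × [0,y].
While R has a side [s,t] with t − s > 1:
    Divide R in two by splitting this side into [s,m] and [m,t],
    where m = ⌊(s+t)/2⌋.
    Replace R by the first half if it is odd, and by the second otherwise.
Return the upper right vertex of R.
```

**Proposition 2.1** *Given a point of $E$, the algorithm HALVE finds a corner of $E$ with at most $8\lceil\log_2 n\rceil$ tests of membership in $E$.*

**Proof.** The first rectangle is odd, since $(x,y)$ is its only vertex in $E$. When $R$ is divided, each vertex of $R$ is a vertex of one half, and each of the two new vertices is a vertex of both. Hence exactly one half of an odd rectangle is odd. So $R$ stays odd and ends as an odd unit square. Each of the two directions is halved at most $\lceil\log_2 n\rceil$ times, and each halving takes four tests. □

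## 3 Counting and Removing Corners

Fix a target $C=\bigcup_i\,[a_i,b_i]\times[c_i,d_i]$ in U-$k$-$BOX_n^2$, and put
$$X=\bigcup_i\{a_i,\;b_i+1\},\qquad Y=\bigcup_i\{c_i,\;d_i+1\}.$$
Each of these sets has at most $2k$ elements. They are used only in the analysis.

**Lemma 3.1** *Every corner of $C$ lies in $X\times Y$.*

**Proof.** If $x\notin X$, then each $[a_i,b_i]$ contains both or neither of $x-1$ and $x$. So columns $x-1$ and $x$ of $C$ are identical, and every square $[x-1,x]\times[y-1,y]$ has an even number of vertices in $C$. The same holds for rows if $y\notin Y$. □

For a point $q=(u,v)\in[1,n]^2$, define the *quadrant* $Q_q=[u,n]\times[v,n]$.

**Lemma 3.2** *If $q$ is a corner of $E$, then the corners of $E\triangle Q_q$ are exactly the corners of $E$ other than $q$.*

**Proof.** The number of vertices of $[x-1,x]\times[y-1,y]$ that lie in $Q_q$ is
$$\bigl|\{x-1,x\}\cap[u,n]\bigr|\cdot\bigl|\{y-1,y\}\cap[v,n]\bigr|.$$
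This is odd exactly when $x=u$ and $y=v$. So passing from $E$ to $E\triangle Q_q$ changes the parity of that unit square and of no other. □

## 4 The Flipping Algorithm for U-$k$-$BOX_n^2$

Since $4k^2\le 8k^2-2$ for every $k\ge1$, the following theorem gives all three bounds of [CH, Theorem 4.1].

**Theorem 4.1** *A deterministic algorithm FLIP, which need not know $k$, learns U-$k$-$BOX_n^2$ with at most $4k^2+1$ equivalence queries, at most $32k^2\lceil\log_2 n\rceil$ membership queries, and $O(k^4\log n)$ computation steps. Each hypothesis is presented as a union of at most $4k^2$ rectangles.*

**Proof.** The algorithm FLIP starts with $H=\emptyset$ and repeats a stage made of three tasks.

**Task 1: Obtaining a Counterexample.** Propose $H$, and stop if the answer is "yes".

**Task 2: Finding a Corner.** Run HALVE from the counterexample to find a corner $q$ of $E=C\triangle H$. To test whether a point of $[1,n]^2$ is in $E$, ask a membership query and compare the answer with $H$.

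**Task 3: Flipping a Quadrant.** Replace $H$ by $H\triangle Q_q$.

Initially $E=C$. Task 3 replaces $E$ by $E\triangle Q_q$, which by Lemma 3.2 removes the corner $q$ and creates none. Thus the points $q$ found in successive stages are distinct corners of $C$. By Lemma 3.1 they lie in $X\times Y$. So the algorithm stops, with $H=C$, after at most $4k^2$ counterexamples. Proposition 2.1 now gives the bound on membership queries.

It remains to write $H$ as a union of rectangles. Store a partition of $[1,n]^2$ into rectangular cells marked "in" or "out", beginning with one cell marked "out". To flip $Q_{(u,v)}$, cut the cells along the lines $x=u-\frac12$ and $y=v-\frac12$, and reverse the marks inside the quadrant. Since $u\in X$ and $v\in Y$, at most $2k$ lines of each direction are ever used, and there are at most $(2k+1)^2$ cells. The cells marked "in" lie to the right of the leftmost vertical line and above the lowest horizontal one. So there are at most $(2k)^2$ of them, and their union is $H$.

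Listing $H$, testing a point against $H$, and flipping a quadrant each take one pass over the $O(k^2)$ cells. A stage therefore takes $O(k^2\log n)$ steps, and the whole run takes $O(k^4\log n)$. □

## 5 Concluding Remarks

The proof shows that the number of counterexamples is exactly the number of corners of the target, however the counterexamples are chosen. If the $k$ rectangles are pairwise disjoint, their union is their symmetric difference, so each of its corners is a corner of one of the rectangles. There are then at most $4k$ corners, and FLIP asks only $O(k\log n)$ queries. By contrast, a learner that queries every cell of its grid asks $\Omega(k^2)$ queries even for $k$ isolated points on the diagonal.

The argument is the same in dimension $d$. A box has $2^d$ vertices, its two halves share $2^{d-1}$ new ones, and the product in Lemma 3.2 has $d$ factors. A union of $k$ boxes has at most $(2k)^d$ corners, which gives $O(k^d\log n)$ queries for fixed $d$.

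Like the algorithm of [CH], FLIP may use hypotheses with more than $k$ rectangles. For the complexity of learning with hypotheses close to the size of the target, see Bshouty and Burroughs [BB].
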